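# An Exact Convergence Criterion for the Klin-eam–Suantai Method with an Unbounded Self-Adjoint Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative method of Klin-eam and Suantai applies a strongly positive linear operator $A$ only to points of a closed convex set $C$. We ask whether $A$ has to be bounded. For self-adjoint $A$ and $C\subset D(A^{1/2})$, we prove that the method, written in variational form, converges strongly to the solution for all admissible data, including all contractions from $C$ into the whole space, if and only if the bilinear form of $A$ satisfies a lower semicontinuity condition on $C$. The condition holds whenever $C\subset D(A^s)$ with $s>1/2$. It fails on the unit ball of $D(A^{1/2})$ for every unbounded $A$. On that ball, for suitable data and a dense set of initial points, the iterates converge to exactly one half of the solution. As applications, we obtain strong convergence for every strongly positive linear operator defined on the span of $C$, and for the Dirichlet integral on sets of superharmonic functions in a bounded domain.

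## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. Viscosity methods are used to minimize a quadratic function $\frac12\langle Ax,x\rangle-\langle g,x\rangle$ over a subset of $C$ that is described by fixed points. Their theory assumes that $A$ is bounded, whereas in the calculus of variations $A$ is usually a differential operator.

We write $F(S)$ for the fixed point set of a nonexpansive (that is, $1$-Lipschitz) mapping $S:C\to C$. A *contraction with coefficient* $\alpha\in(0,1)$ is an $\alpha$-Lipschitz mapping. A linear operator $A$ is *strongly positive with coefficient* $\bar\gamma>0$ if $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ on its domain. A mapping $B:C\to H$ is *$\beta$-inverse-strongly monotone*, where $\beta>0$, if $\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2$ on $C$. We put
$$VI(C,B)=\{x\in C:\langle Bx,y-x\rangle\ge0\ \ \forall y\in C\}.$$

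In 2006, Marino and Xu [1] combined the viscosity method of Moudafi [2] with a bounded strongly positive operator on $C=H$:
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Sx_n. \tag{1.1}$$
Iiduka and Takahashi [3] and Chen et al. [4] treated the common solution set $\Omega=F(S)\cap VI(C,B)$ with $A=I$. In 2009, Klin-eam and Suantai [5] joined these two lines of work in the scheme
$$x_{n+1}=P_C\big(\alpha_n\gamma f(x_n)+(I-\alpha_nA)SP_C(x_n-\lambda_nBx_n)\big). \tag{1.2}$$
They assumed that $\|A\|=1$, that $f:C\to C$ is a contraction with $0<\gamma<\bar\gamma/\alpha$, that $\lambda_n\in[a,b]\subset(0,2\beta)$, and that $\alpha_n\in(0,1)$, with
$$\text{C1: }\alpha_n\to0,\qquad \text{C2: }\sum\alpha_n=\infty,\qquad \text{C3: }\sum|\alpha_{n+1}-\alpha_n|<\infty,\qquad \text{C4: }\sum|\lambda_{n+1}-\lambda_n|<\infty.$$
They proved that, if $\Omega\neq\emptyset$, then $x_n$ converges strongly to the point $q\in\Omega$ satisfying $\langle(\gamma f-A)q,p-q\rangle\le0$ for all $p\in\Omega$.

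Because of the outer projection, (1.2) applies $A$ only to points of $C$. Unlike (1.1), it therefore makes sense for an unbounded operator with $C\subset D(A)$. In fact it needs even less. If $\mathcal E(y,x)=\langle Ay,x\rangle$, then (1.2) can be written as
$$y_n=P_C(x_n-\lambda_nBx_n),\qquad x_{n+1}=\operatorname*{argmin}_{x\in C}\Big\{\tfrac12\|x-Sy_n-\alpha_n\gamma f(x_n)\|^2+\alpha_n\mathcal E(Sy_n,x)\Big\}. \tag{1.3}$$
For self-adjoint $A$ we may take $\mathcal E(y,x)=\langle A^{1/2}y,A^{1/2}x\rangle$. Then (1.3) is defined as soon as $C\subset D(A^{1/2})$, that is, as soon as the objective function is finite on $C$. The step in $A$ is still explicit, and $I-\alpha_nA$ is unbounded however small $\alpha_n$ is. Only the projection can stabilize it. *For which $C$ and $A$ does the convergence theorem survive?*

The closest results known to us do not reach this question. The hybrid steepest descent method of Yamada [6] uses a Lipschitz operator, and He and Liang [7] relaxed this to Lipschitz continuity on bounded sets. For linear operators on $H$, both assumptions mean boundedness. Grimmer [8] and Lu [9] analyzed subgradient methods in $\mathbb R^d$ without Lipschitz continuity, using normalized steps or growth bounds on the subgradients. In (1.3) the steps are not normalized, and the gradient need not even belong to $H$.

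Put $\mathcal E_\theta(x,y)=\mathcal E(x,y)-\theta\langle x,y\rangle$, and let $\rightharpoonup$ denote weak convergence. Our answer is the following condition.

> **(L)** If $u_k,v_k\in C$, $u_k\rightharpoonup p$ and $\|u_k-v_k\|\to0$, then $\displaystyle\liminf_{k\to\infty}\mathcal E_{\bar\gamma}(u_k,v_k)\ge\mathcal E_{\bar\gamma}(p,p)$.

When $C$ is boundedly compact, (L) says that $\mathcal E$ is jointly lower semicontinuous on $C\times C$.

This paper has three aims. First, allowing $f$ to take values in $H$, we show that (L) is sufficient for convergence to the solution for all admissible data. It is also necessary if $\mathcal E$ is symmetric or $C$ is boundedly compact (Corollary 3.3). Second, we show what can happen without (L). On the energy ball, with $S=I$, $B=0$, constant $f$ and $\alpha_n$ of order $1/n$, the iterates can converge to $q/2$ (Theorem 3.4). Third, we test (L) in concrete cases. In particular, the theorem of [5] holds for every strongly positive linear operator defined on the span of $C$, with no continuity or symmetry assumption (Theorem 4.1).

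The averaging step in the proof of Theorem 3.1 comes from Baillon's ergodic theorem [10]. Theorem 3.4 rests on a persistent oscillation that biases the slow components of the iterates. A related effect is known for gradient descent at the "edge of stability" [11].

## 2. Preliminaries

Throughout, $V$ is a Hilbert space continuously embedded in $H$, not necessarily densely, and $\mathcal E$ is a bounded bilinear form on $V$ with
$$\mathcal E(x,x)\ge\bar\gamma\|x\|^2\qquad\forall x\in V,$$
where $\bar\gamma>0$. The set $C\subset V$ is nonempty, convex and closed in $H$. Topological notions refer to $H$ unless $V$ is mentioned. For a strongly positive self-adjoint operator $A$ we take $V=D(A^{1/2})$, $\|x\|_V=\|A^{1/2}x\|$ and $\mathcal E=\langle\cdot,\cdot\rangle_V$.

*Admissible data* consist of:

- a nonexpansive $S:C\to C$ and a $\beta$-inverse-strongly monotone $B:C\to H$ with $\Omega=F(S)\cap VI(C,B)\ne\emptyset$;
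- a contraction $f:C\to H$ with coefficient $\alpha$, and a number $0<\gamma<\bar\gamma/\alpha$;
- sequences $\{\alpha_n\}\subset(0,1)$ satisfying C1–C3 and $\{\lambda_n\}\subset[a,b]\subset(0,2\beta)$;
- an initial point $x_0\in C$.

The set $\Omega$ is closed and convex. Condition C4 plays no role: our convergence proof does not use it, and our counterexamples have $B=0$.

The first lemma collects standard category and slice arguments.

**Lemma 2.1.**

(i) *There is $K$ such that $\|x\|_V\le K(1+\|x\|)$ for all $x\in C$.*

(ii) *A sequence in $C$ that converges weakly in $H$ converges weakly in $V$.*

(iii) *For each $\eta>0$, some nonempty relatively open subset of $C$ has $V$-diameter at most $\eta$.*

*Proof.* Closed balls of $V$ are weakly compact, hence closed in $H$. By Baire's theorem there are $p\in C$ and $r,N>0$ such that $\|x\|_V\le N$ whenever $x\in C$ and $\|x-p\|\le r$. For any $x\in C\setminus\{p\}$, apply this to $p+t(x-p)$ with $t=\min\{1,r/\|x-p\|\}$. We get $t\|x-p\|_V\le2N$, which proves (i).

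A sequence as in (ii) is bounded in $V$ by (i), and it has only one weak cluster point in $V$. This proves (ii).

Let $O$ be a nonempty bounded relatively open subset of $C$, and put $R=\sup_O\|x\|_V$. Choose $x^*\in O$ with $\|x^*\|_V^2>R^2-\eta^2/8$. The set
$$U=\{x\in O:\langle x,x^*\rangle_V>R^2-\eta^2/8\}$$
contains $x^*$ and is relatively open by (ii). Every $x\in U$ satisfies $\|x-x^*\|_V^2\le\eta^2/4$. □

**Lemma 2.2.** *For $y\in C$, $g\in H$ and $t>0$, the function $\frac12\|x-y-tg\|^2+t\mathcal E(y,x)$ has a unique minimizer $x=J_t(y,g)$ on $C$. It is characterized by*
$$\langle x-y-tg,z-x\rangle+t\mathcal E(y,z-x)\ge0\qquad\forall z\in C. \tag{2.1}$$
*If $y$ and $g$ range over bounded sets and $t\le1$, then $\|J_t(y,g)-y\|\le K\sqrt t$ for some constant $K$.*

*Proof.* By Lemma 2.1, the strictly convex function in question is continuous and coercive on $C$. Its optimality condition is (2.1). Taking $z=y$ and using Lemma 2.1(i), we obtain $\|x-y\|^2\le K't(1+\|x-y\|)$, which gives the last assertion. □

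Thus (1.3) reads $x_{n+1}=J_{\alpha_n}(Sy_n,\gamma f(x_n))$. It coincides with (1.2) whenever $\mathcal E(Sy_n,\cdot)=\langle ASy_n,\cdot\rangle$ on $C$.

**Lemma 2.3.** *For admissible data there is a unique $q\in\Omega$, called the solution, such that*
$$\gamma\langle f(q),p-q\rangle-\mathcal E(q,p-q)\le0\qquad\forall p\in\Omega. \tag{2.2}$$

*Proof.* Define $G:\Omega\to V^*$ by $Gx=\mathcal E(x,\cdot)-\gamma\langle f(x),\cdot\rangle$. This mapping is continuous in $V$, and
$$(Gx-Gx')(x-x')\ge(\bar\gamma-\gamma\alpha)\|x-x'\|^2.$$
This gives uniqueness. By Lemma 2.1(i), it also shows that $(Gx-Gx')(x-x')/\|x-x'\|_V\to\infty$ as $\|x\|_V\to\infty$ in $\Omega$, for fixed $x'$. The variational inequality of a continuous, monotone and coercive mapping on a nonempty closed convex subset of a reflexive space has a solution [12, Chapter III]. □

**Lemma 2.4** (see [13]). *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-t_n)s_n+t_n\delta_n+\sigma_n$ for large $n$. Suppose that $t_n\in[0,1]$, $\sum t_n=\infty$, $\sum|\sigma_n|<\infty$ and $\limsup\delta_n\le\delta$, where $\delta\geq0$. Then $\limsup s_n\le\delta$.*

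The usual statement has $\delta=0$. The general case follows by applying it to $\max\{s_n-\delta,0\}$.

**Lemma 2.5** (Kirszbraun–Valentine [14]). *Every nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

By Lemma 2.1(ii), if $u_k\rightharpoonup u$ and $v_k\rightharpoonup v$ in $C$, then
$$\mathcal E_\theta(u_k,v_k)=\mathcal E_\theta(u,v)+\mathcal E_\theta(u_k-u,v_k-v)+o(1). \tag{2.3}$$
Hence the inequality in (L) is equivalent to $\liminf\mathcal E_{\bar\gamma}(u_k-p,v_k-p)\ge0$.

**Lemma 2.6.** *The form $\mathcal E$ is lower semicontinuous on $C\times C$ if and only if $\liminf\mathcal E(u_k-p,v_k-p)\ge0$ whenever $u_k,v_k\to p$ in $C$. In particular, (L) implies lower semicontinuity, and the converse holds if $C$ is boundedly compact.*

*Proof.* Use (2.3), noting that if $u_k\to u$ and $v_k\to v$, then $(u_k+v)/2$ and $(u+v_k)/2$ have the same limit. □

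**Lemma 2.7.** *Assume (L). For each $q\in C$ and $\varepsilon>0$ there is $M$ such that*
$$\mathcal E_{\bar\gamma}(u-q,v-q)\ge-\varepsilon(1+\|u-q\|^2)-M\|u-v\|^2\qquad\forall u,v\in C. \tag{2.4}$$

*Proof.* Suppose that $u_k,v_k$ violate (2.4) with $M=k$. Put
$$r_k=(1+\|u_k-q\|^2+\|u_k-v_k\|^2)^{1/2},\qquad u_k'=q+\frac{u_k-q}{r_k},\qquad v_k'=q+\frac{v_k-q}{r_k}.$$
The sequences $\{u_k'\}$ and $\{v_k'\}$ are bounded and lie in $C$, and
$$\mathcal E_{\bar\gamma}(u_k'-q,v_k'-q)<-\varepsilon-(k-\varepsilon)\|u_k'-v_k'\|^2.$$
The left side is bounded by Lemma 2.1(i), so $u_k'-v_k'\to0$. Along a subsequence, $u_k'\rightharpoonup p\in C$. By (L) and Lemma 2.1(ii), the lower limit of the left side along this subsequence is at least $\mathcal E_{\bar\gamma}(p-q,p-q)\ge0$. This is a contradiction. □

## 3. Main Results

We first prove that (L) is sufficient.

**Theorem 3.1.** *Assume (L). For all admissible data, the sequence $\{x_n\}$ generated by (1.3) converges strongly to the solution $q$ of (2.2).*

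*Proof.* Put $\kappa=\bar\gamma-\gamma\alpha>0$ and
$$z_n=Sy_n,\qquad h_n=x_{n+1}-z_n,\qquad s_n=\|x_n-q\|^2,\qquad D_n=\|x_n-y_n\|^2+\|h_n\|^2.$$
The affine function
$$\ell(x)=\gamma\langle f(q),x-q\rangle-\mathcal E(q,x-q)$$
is nonpositive on $\Omega$. By Lemma 2.1, it is weakly sequentially continuous on $C$ and has at most linear growth there.

*Step 1: a recursive inequality.* The projection inequality for $y_n$ and the relation $q\in VI(C,B)$ give
$$\begin{aligned}
\langle x_n-y_n,y_n-q\rangle&\ge\lambda_n\langle Bx_n-Bq,y_n-q\rangle\\
&\ge\lambda_n\big(\beta\|Bx_n-Bq\|^2-\|Bx_n-Bq\|\|x_n-y_n\|\big)\ge-\frac{b}{4\beta}\|x_n-y_n\|^2.
\end{aligned}$$
Hence, with $c=\frac12(1-b/(2\beta))\in(0,\frac12)$,
$$\|z_n-q\|^2\le\|y_n-q\|^2\le s_n-2c\|x_n-y_n\|^2. \tag{3.1}$$
Taking $z=q$ in (2.1), we obtain
$$\begin{aligned}
s_{n+1}\le{}&\|z_n-q\|^2-\|h_n\|^2\\
&+2\alpha_n\big[\gamma\langle f(x_n)-f(q),x_{n+1}-q\rangle-\mathcal E(z_n-q,x_{n+1}-q)+\ell(x_{n+1})\big].
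\end{aligned}$$
Fix $0<\varepsilon\le\kappa/4$. By (3.1) and Lemma 2.7,
$$\begin{aligned}
\gamma\langle f(x_n)-f(q),x_{n+1}-q\rangle&\le\gamma\alpha\big(s_n+\sqrt{s_n}\|h_n\|\big),\\
\mathcal E(z_n-q,x_{n+1}-q)&\ge\bar\gamma\|z_n-q\|^2-\bar\gamma\sqrt{s_n}\|h_n\|-\varepsilon(1+s_n)-M\|h_n\|^2.
\end{aligned}$$
Also $(\gamma\alpha+\bar\gamma)\sqrt{s_n}\|h_n\|\le\varepsilon s_n+\bar\gamma^2\|h_n\|^2/\varepsilon$. With $M'=M+\bar\gamma^2/\varepsilon$, it follows that
$$\begin{aligned}
s_{n+1}\le{}&(1-2\bar\gamma\alpha_n)\|z_n-q\|^2+2\alpha_n(\gamma\alpha+2\varepsilon)s_n\\
&-(1-2M'\alpha_n)\|h_n\|^2+2\alpha_n(\ell(x_{n+1})+\varepsilon).
\end{aligned}$$
By (3.1) and C1, for all large $n$,
$$s_{n+1}\le(1-\kappa\alpha_n)s_n-cD_n+2\alpha_n(\ell(x_{n+1})+\varepsilon). \tag{3.2}$$

*Step 2: boundedness.* There are constants $K,K'$ such that
$$\ell(x_{n+1})\le K(1+\sqrt{s_n}+\|h_n\|)\le\frac\kappa4s_n+D_n+K'.$$
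So (3.2) gives $s_{n+1}\le(1-\kappa\alpha_n/2)s_n+2(K'+\varepsilon)\alpha_n$ for large $n$. Thus $\{x_n\}$ is bounded, and so are $\{y_n\}$, $\{Bx_n\}$, $\{D_n\}$ and $\{\ell(x_n)\}$.

*Step 3: averages.* We claim that there is an integer $m\ge1$ such that
$$\frac1m\sum_{j=n}^{n+m-1}\big(\ell(x_{j+1})-mD_j\big)\le\varepsilon\qquad\forall n\ge0. \tag{3.3}$$
Otherwise, for every $m$ there is a block of $m$ consecutive indices on which (3.3) fails. Let $\operatorname{Av}_m$ denote the average over that block. Then $\operatorname{Av}_mD_j=O(1/m)$, and so $\operatorname{Av}_m\sqrt{D_j}\to0$. Along a subsequence, $\operatorname{Av}_mx_{j+1}\rightharpoonup p\in C$. We then have $\operatorname{Av}_mx_j\rightharpoonup p$ and $\ell(p)\ge\varepsilon$.

Since $\|x_{j+1}-Sp\|\le\|x_j-p\|+2\sqrt{D_j}$, telescoping gives
$$2\langle\operatorname{Av}_mx_{j+1}-p,p-Sp\rangle+\|p-Sp\|^2=\operatorname{Av}_m\big(\|x_{j+1}-Sp\|^2-\|x_{j+1}-p\|^2\big)\le o(1).$$
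Hence $Sp=p$. Next, for each fixed $w\in C$,
$$\langle Bw,x_j-w\rangle\le\langle Bx_j,x_j-w\rangle\le\langle Bx_j,x_j-y_j\rangle+\frac1{\lambda_j}\langle x_j-y_j,y_j-w\rangle=O\big(\sqrt{D_j}\big).$$
Averaging yields $\langle Bw,w-p\rangle\ge0$. Replace $w$ by $p+t(w-p)$, divide by $t$ and let $t\downarrow0$. This shows that $p\in VI(C,B)$. Therefore $p\in\Omega$ and $\ell(p)\le0$, a contradiction.

*Step 4: convergence.* Put $e_n=\ell(x_{n+1})-mD_n$ and
$$\phi_n=\phi+\sum_{i=0}^{m-1}\Big(1-\frac{i+1}m\Big)e_{n+i},$$
where the constant $\phi$ is chosen so that $0\le\phi_n\le\Phi$ for some $\Phi$ and all $n$. We have
$$\phi_n-\phi_{n+1}=e_n-\frac1m\sum_{i=0}^{m-1}e_{n+i}\ge e_n-\varepsilon.$$
Once $2m\alpha_n\le c$, inequality (3.2) gives
$$s_{n+1}\le(1-\kappa\alpha_n)s_n+2\alpha_n(2\varepsilon+\phi_n-\phi_{n+1}).$$
Thus $\tilde s_n=s_n+2\alpha_n\phi_n$ satisfies
$$\tilde s_{n+1}\le(1-\kappa\alpha_n)\tilde s_n+\alpha_n(4\varepsilon+2\kappa\Phi\alpha_n)+2\Phi|\alpha_{n+1}-\alpha_n|.$$
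By C1–C3 and Lemma 2.4, $\limsup s_n\le4\varepsilon/\kappa$. Since $\varepsilon$ can be taken arbitrarily small, $x_n\to q$. □

We now show that a failure of (L) can be turned into a failure of the method.

**Theorem 3.2.** *Let $B=0$, and let $\{\alpha_n\}\subset(0,1)$ satisfy C1 and C2.*

(i) *Suppose that $\mathcal E$ is not lower semicontinuous on $C\times C$, and let $\gamma=1$. There are a nonexpansive $S:C\to C$, whose fixed point set $\Omega$ is a segment, and a constant mapping $f:C\to H$ such that (1.3) does not converge strongly to the solution for any $x_0\in C\setminus\Omega$.*

(ii) *Suppose that $\mathcal E$ is symmetric and lower semicontinuous on $C\times C$, but (L) fails. There is $\alpha^*\in(0,1)$, independent of $\{\alpha_n\}$, with the following property. If $\sup\alpha_n\le\alpha^*$, then there are admissible $S,f,\gamma,x_0$ for which (1.3) has no strongly convergent subsequence.*

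*Proof of (i).* The mapping $S$ will project onto a segment and then add a vector that is very small in $H$ but not in $V$. The outer projection will convert this vector into a drift along the segment.

*Step 1: the segment.* By Lemma 2.6 there are $u_k,v_k\to p$ in $C$ and $\delta>0$ with $\mathcal E(u_k-p,v_k-p)\le-9\delta$. Both $u_k-p$ and $v_k-p$ tend to $0$ weakly in $V$. By Lemma 2.1(iii), there is a nonempty, $V$-bounded, relatively open set $U\subset C$ such that $|\mathcal E(u_k-p,x-x')|\le\delta/4$ for all $k$ and all $x,x'\in U$.

Choose $p'\in U\setminus\{p\}$ and put $e=p'-p$. Choose $s\in(0,1/4)$ such that $q=p+(1-2s)e\in U$, and set
$$w=p+\frac e2,\qquad\Omega=[w,q],\qquad f\equiv g=\frac{\mathcal E(q,e)}{\|e\|^2}\,e.$$
Then $\langle g,x-q\rangle=\mathcal E(q,x-q)$ on $\Omega$, so $q$ solves (2.2) on $\Omega$.

Put $\tau_k=\langle u_k-p,e\rangle/\|e\|^2$, $d_k=u_k-p-\tau_ke$ and $d_k'=v_k-p$. Note that $\tau_k\to0$, and that $C$ contains the triangles with vertices $p,p',u_k$ and $p,p',v_k$. So for large $k$ we have $\mathcal E(d_k,d_k')\le-8\delta$, and the pair $(d,d')=(d_k,d_k')$ satisfies
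$$\begin{gathered}
d\perp e,\qquad\Omega+sd\subset C,\qquad\Omega+sd'\subset C,\qquad w+\tfrac12d'\in C,\\
|\mathcal E(x,d')|\le s\delta\quad(x\in\Omega),\qquad|\mathcal E(d,x-x')|\le\delta/2\quad(x,x'\in U).
\end{gathered} \tag{3.4}$$

*Step 2: the mapping $S$.* By Lemma 2.2, choose $K>0$ such that $\|J_t(y,g)-y\|\le K\sqrt t$ whenever $t\le1$, $y\in C$ and $\operatorname{dist}(y,\Omega)\le1$. Define
$$r_0=1,\qquad r_{n+1}=\frac{r_n}4+K\sqrt{\alpha_n},\qquad\sigma=\frac{s\delta}{K+\|g\|}.$$
Then $r_n\to0$. Passing to a subsequence, indexed by $k\ge0$, we may assume in addition that
$$\|d_k\|\le2^{-k-2},\qquad|\mathcal E(d_k,d_{k+1}')|\le\delta,\qquad|\mathcal E(d_{k+1},d_k')|\le\delta,$$
and that $\|d_k'\|\le\sigma\alpha_n$ for each of the finitely many $n$ with $r_n\ge2^{-k-1}$.

Define $d,d':[0,1]\to V$ by $d(0)=d'(0)=0$, $d(2^{-k})=d_k$, $d'(2^{-k})=d_k'$, and affine interpolation. The curve $d$ is $1$-Lipschitz in $H$. Both curves tend to $0$ weakly in $V$ as $\rho\to0$. By convexity, $(d(\rho),d'(\rho))$ satisfies (3.4) for every $\rho$. Since
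$$-8\delta\big(t^2+(1-t)^2\big)+2t(1-t)\delta\le-3\delta\qquad(0\le t\le1),$$
we also have
$$\mathcal E(d(\rho),d'(\rho))\le-3\delta\ \text{ if }\rho>0,\qquad\|d'(\rho)\|\le\sigma\alpha_n\ \text{ if }\rho\le r_n. \tag{3.5}$$

Put $\rho(x)=\min\{1,\operatorname{dist}(x,\Omega)\}$ and
$$Sx=P_\Omega x+s\,d(\rho(x)).$$
By (3.4), $S$ maps $C$ into $C$. Since $d(\rho)\perp e$ and $P_\Omega$ is firmly nonexpansive,
$$\|Sx-Sx'\|^2\le\|P_\Omega x-P_\Omega x'\|^2+\|(I-P_\Omega)x-(I-P_\Omega)x'\|^2\le\|x-x'\|^2.$$
Moreover $\operatorname{dist}(Sx,\Omega)\le\rho(x)/4$, so $F(S)=\Omega$.

*Step 3: the iterates avoid $\Omega$.* Let $x_0\notin\Omega$, and put $\rho_n=\rho(x_n)$ and $h_n=x_{n+1}-Sx_n$. Then $\|h_n\|\le K\sqrt{\alpha_n}$, and $\rho_n\le r_n$ by induction.

Suppose that $\rho_n>0$ and $x_{n+1}\in\Omega$. We may take $z=x_{n+1}+sd'(\rho_n)$ in (2.1). By (3.4) and (3.5),
$$0\le\langle h_n-\alpha_ng,d'(\rho_n)\rangle+\alpha_n\mathcal E(Sx_n,d'(\rho_n))\le\alpha_n(s\delta+s\delta-3s\delta)<0.$$
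This is impossible, so $\rho_n>0$ for all $n$.

*Step 4: the drift.* Suppose that $x_n\to q$. Then $x_n\in U$ for large $n$, $x_n\rightharpoonup q$ in $V$, and $P_\Omega x_n\to q$ in $V$. Put $\zeta_n=w+\frac12d'(\rho_n)\in C$. Taking $z=\zeta_n$ in (2.1), we get
$$\frac{\langle h_n,\zeta_n-x_{n+1}\rangle}{\alpha_n}\ge\big[\langle g,\zeta_n-x_{n+1}\rangle-\mathcal E(P_\Omega x_n,\zeta_n-x_{n+1})\big]-s\,\mathcal E(d(\rho_n),\zeta_n-x_{n+1}).$$
The bracket tends to $\langle g,w-q\rangle-\mathcal E(q,w-q)=0$. Writing $\zeta_n-x_{n+1}=(w-q)+(q-x_{n+1})+\frac12d'(\rho_n)$ and using (3.4) and (3.5), we find
$$\mathcal E(d(\rho_n),\zeta_n-x_{n+1})\le o(1)+\frac\delta2-\frac{3\delta}2.$$
Also $\langle h_n,d'(\rho_n)\rangle=o(\alpha_n)$. Hence $\langle h_n,w-x_{n+1}\rangle\ge s\delta\alpha_n/2$ for large $n$. Consequently,
$$\|x_{n+1}-w\|^2=\|Sx_n-w\|^2-\|h_n\|^2-2\langle h_n,w-x_{n+1}\rangle\le\|x_n-w\|^2-s\delta\alpha_n.$$
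This contradicts C2. □

*Proof of (ii).* Choose $u_k\rightharpoonup p$ and $v_k$ violating (L). Passing to a subsequence, we may assume that $\mathcal E_{\bar\gamma}(u_k-p,v_k-p)$ has a negative limit and that $\|u_k-p\|\to r$. By Lemma 2.6, $r>0$. Choose $\theta\in(0,\bar\gamma)$ and $\delta>0$ such that $\mathcal E_\theta(u_k-p,v_k-p)\le-2\delta$ for large $k$.

*Step 1.* We find $t\in(0,1)$, $c,\eta>0$ and $\xi_k,\zeta_k\in C$ such that
$$\zeta_k\rightharpoonup p,\qquad\|\zeta_k-p\|\to r,\qquad\xi_k-p-t(\zeta_k-p)\to0, \tag{3.6}$$
and, for large $k$,
$$\mathcal E_\theta(\xi_k-p,x-\zeta_k)\ge c\qquad\text{if }x\in C\text{ and }\|x-\xi_k\|\le\eta. \tag{3.7}$$

Suppose first that, for some $\eta>0$ and all large $k$, we have $\mathcal E_\theta(u_k-p,x-p)\ge-\delta$ whenever $x\in C$ and $\|x-p\|\le2\eta$. Take $t\in(0,1)$ with $tr<\eta$. Then $\xi_k=p+t(u_k-p)$, $\zeta_k=v_k$ and $c=t\delta$ have the required properties.

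Otherwise, along a subsequence, there are $w_k\to p$ in $C$ with
$$\mathcal E_\theta(w_k-p,u_k-p)=\mathcal E_\theta(u_k-p,w_k-p)<-\delta.$$
By Lemma 2.6, there is $\eta>0$ such that $\mathcal E_\theta(x'-p,x-p)\ge-\delta/2$ for all $x,x'\in C$ within distance $2\eta$ of $p$. Put $\xi_k=(1-t)w_k+tu_k$ and $\zeta_k=u_k$, with $tr<\eta$. For large $k$, the left side of (3.7) is at least $(1-t)\delta/2-tK'$, where $K'$ does not depend on $t$ by Lemma 2.1(i). This is positive for small $t$.

*Step 2.* Put $g_k=\xi_k-p$ and $R=tr$, so that $g_k\rightharpoonup0$ and $\|g_k\|\to R$. For $0<\tau\le1$, put
$$h_k(\tau)=J_\tau(\xi_k,\theta\xi_k)-\xi_k.$$
Lemma 2.2 gives $\|h_k(\tau)\|\le K\sqrt\tau$. Choose $\alpha^*\in(0,1)$ so that $K\sqrt{\alpha^*}\le\eta$, and so that $\mathcal E_\theta(p,x-p)\ge-c/2$ for all $x\in C$ with $\|x-p\|\le K\sqrt{\alpha^*}$.

Let $\sup\alpha_n\le\alpha^*$, and set $\alpha_{-1}=\alpha_0$. By a diagonal argument, we may assume that $h_k(\alpha_n)\rightharpoonup\bar h_n$ as $k\to\infty$, for each $n\ge-1$. Then $p+\bar h_n\in C$ and $\|\bar h_n\|\le K\sqrt{\alpha_n}$. Since $\bar h_n\to0$ and $g_k\rightharpoonup0$,
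$$\lim_{k\to\infty}\sup_n|\langle\bar h_n,g_k\rangle|=0. \tag{3.8}$$
Taking $z=\zeta_k$ in (2.1) and using (3.7), we obtain, for large $k$,
$$\langle h_k(\alpha_n),\zeta_k-\xi_k\rangle\ge\alpha_n\big(c+\mathcal E_\theta(p,\xi_k+h_k(\alpha_n)-\zeta_k)\big).$$
The right side tends to $\alpha_n(c+\mathcal E_\theta(p,\bar h_n))\ge c\alpha_n/2$. By (3.6), $\zeta_k-\xi_k=(1/t-1)g_k+o(1)$. Hence there is a positive nonincreasing sequence $\{\varepsilon_n\}_{n\ge-1}$ with
$$\liminf_{k\to\infty}\langle h_k(\alpha_n),g_k\rangle>6\varepsilon_n. \tag{3.9}$$

*Step 3.* We choose $k_{-1}<k_0<\cdots$ inductively, writing $G_n=g_{k_n}$ and $\Delta_n=h_{k_n}(\alpha_n)$. By (3.8) and (3.9), we can arrange that
$$\big|\|G_n\|^2-R^2\big|\le\varepsilon_n,\qquad\langle\Delta_n,G_n\rangle\ge6\varepsilon_n,\qquad\sup_j|\langle\bar h_j,G_n\rangle|<\varepsilon_n,$$
and that, for all $m<n$,
$$|\langle G_m,G_n\rangle|\le\varepsilon_m,\qquad|\langle\Delta_m,G_n\rangle|\le\varepsilon_m,\qquad|\langle\Delta_n,G_m\rangle|\le\varepsilon_m.$$
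The last requirement can be met because $\langle h_k(\alpha_n),G_m\rangle\to\langle\bar h_n,G_m\rangle$.

Define $x_{n+1}=p+G_n+\Delta_n\in C$ for $n\ge-1$. Then
$$\|x_{n+1}-p\|^2\ge R^2+11\varepsilon_n\ge\|G_{n+1}\|^2.$$
For $m<n$, we also have
$$\begin{aligned}
\|x_{m+1}-x_{n+1}\|^2&\ge\|G_m-G_n\|^2+2\langle\Delta_m-\Delta_n,G_m-G_n\rangle\\
&\ge2R^2+4\varepsilon_m\ge\|G_{m+1}-G_{n+1}\|^2.
\end{aligned}$$
Thus the assignment $p\mapsto p$, $x_n\mapsto p+G_n$ $(n\ge0)$ is nonexpansive. Extend it by Lemma 2.5 and compose with $P_C$ to obtain $S:C\to C$ with $Sp=p$.

Put $f=S/2$, $\alpha=1/2$ and $\gamma=2\theta<\bar\gamma/\alpha$. Then
$$J_{\alpha_n}(Sx_n,\gamma f(x_n))=J_{\alpha_n}(\xi_{k_n},\theta\xi_{k_n})=x_{n+1}.$$
So $\{x_n\}$ is generated by (1.3), and any two of its terms are at distance at least $\sqrt2R$. □

Combining Theorems 3.1 and 3.2 with Lemma 2.6, we obtain the criterion.

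**Corollary 3.3.** *Suppose that $\mathcal E$ is symmetric or that $C$ is boundedly compact. Then (1.3) converges strongly to the solution for all admissible data if and only if (L) holds. When $C$ is boundedly compact, this is equivalent to lower semicontinuity of $\mathcal E$ on $C\times C$.*

For a nonsymmetric form on a set that is not boundedly compact, we have shown only that (L) is sufficient and that lower semicontinuity is necessary.

The mappings $S$ in Theorem 3.2 are specially constructed. On the energy ball the method fails already for $S=I$, and its limit can be computed. For self-adjoint $A$, let $Q_T$ denote the spectral projection of the interval $[\bar\gamma,T]$.

**Theorem 3.4.** *Let $A$ be an unbounded strongly positive self-adjoint operator, and let $C=\{x\in V:\|x\|_V\le1\}$. Suppose that $\|q\|_V<1$ and $Q_{T_0}q=q$ for some $T_0$. Take $S=I$, $B=0$, $\gamma=1$ and $f\equiv g=Aq$, so that $q$ is the solution. Let $\alpha_n\in(0,1)$ satisfy $c_1\le(n+1)\alpha_n\le c_2$, where $c_1,c_2>0$, and let $\{x_n\}$ be generated by (1.3).*

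(i) *If $Q_Tx_0=x_0$ for some $T$, then $x_n\to q$.*

(ii) *If $T^{-1}\log\|(I-Q_T)x_0\|_V\to0$ as $T\to\infty$, then $x_n\to q/2$.*

*Each of these two sets of initial points is dense in $C$.*

*Proof.* By the Lagrange multiplier rule in $V$, there is $\mu_n\ge0$, with $\mu_n=0$ unless $\|x_{n+1}\|_V=1$, such that
$$\langle x_{n+1}-x_n-\alpha_ng,v\rangle+\mathcal E(\alpha_nx_n+\mu_nx_{n+1},v)=0\qquad\forall v\in V.$$
Testing with $v$ in the ranges of the projections $Q_T$, we obtain
$$x_{n+1}=m_n(A)x_n+\alpha_n(I+\mu_nA)^{-1}g,\qquad m_n(t)=\frac{1-\alpha_nt}{1+\mu_nt}. \tag{3.10}$$
Put $\rho_n=\mu_n/\alpha_n$.

*Step 1: bounded frequencies.* Fix $T\ge T_0$, and choose $N$ with $\alpha_nT\le1$ for $n\ge N$. By induction in (3.10),
$$Q_Tx_n=\pi_n(A)Q_Tx_N+\sigma_n(A)q\qquad(n\ge N),$$
where the functions $\pi_n,\sigma_n$ satisfy $0\le\pi_n\le\prod_{k=N}^{n-1}(1-\bar\gamma\alpha_k)$ and $0\le\sigma_n\le1$ on $[\bar\gamma,T]$. Therefore
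$$\limsup_{n\to\infty}\|Q_Tx_n\|_V\le\|q\|_V<1. \tag{3.11}$$
In case (i), we have $x_n=Q_Tx_n$ for all $n$ if $T$ is large. Then $\mu_n=0$ eventually, so that $x_{n+1}-q=(I-\alpha_nA)(x_n-q)$ and $x_n\to q$.

*Step 2: $\limsup\rho_n\le1$.* Suppose that $\rho_n\ge\rho>1$ for infinitely many $n$. For these $n$ we have $\|x_{n+1}\|_V=1$ and $|m_n(t)|\le\max\{1-\alpha_nt,1/\rho\}\le1$. Fix $T\ge T_0$. If such an $n$ is large, then $m_n(t)^2\le1-\alpha_nT$ for $t>T$. Hence
$$1-2\alpha_n\|g\|_V\le\|m_n(A)x_n\|_V^2\le1-\alpha_nT\big(1-\|Q_Tx_n\|_V^2\big).$$
By (3.11), $T(1-\|q\|_V^2)\le2\|g\|_V$. This is false for large $T$.

*Step 3: a lower bound in case (ii).* Fix $\varepsilon\in(0,1)$ and put $T_n=n/(c_1\varepsilon)$. If $k<n$ and $t>T_n$, then $\alpha_kt\ge1/\varepsilon$, so $|m_k(t)|\ge(1-\varepsilon)/(\rho_k+\varepsilon)$. Once $T_n\ge T_0$, formula (3.10) gives
$$1\ge\|(I-Q_{T_n})x_n\|_V\ge\|(I-Q_{T_n})x_0\|_V\prod_{k<n}\frac{1-\varepsilon}{\rho_k+\varepsilon}.$$
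Take $n$th roots and use the hypothesis together with the arithmetic–geometric mean inequality. We obtain $\liminf\frac1n\sum_{k<n}\rho_k\ge1-2\varepsilon$. Since $\varepsilon$ is arbitrary, Step 2 now gives
$$\frac1n\sum_{k<n}|\rho_k-1|\to0. \tag{3.12}$$

*Step 4: the limit.* Fix $T\ge T_0$ and put $e_n=Q_Tx_n-q/2$. By (3.10),
$$(I+\mu_nA)e_{n+1}=(I-\alpha_nA)e_n+\tfrac12\alpha_n(1-\rho_n)g.$$
Thus, for large $n$,
$$\|e_{n+1}\|\le(1-\bar\gamma\alpha_n)\|e_n\|+\tfrac12\alpha_n|1-\rho_n|\|g\|.$$
We have $\sum_{k=n}^{2n-1}\alpha_k\ge c_1/2$, and $\sum_{k=n}^{2n}\alpha_k|1-\rho_k|\to0$ by (3.12). It follows that
$$\max\{\|e_{2n}\|,\|e_{2n+1}\|\}\le\exp(-\bar\gamma c_1/2)\|e_n\|+o(1).$$
Since $\{e_n\}$ is bounded, $e_n\to0$. Finally, $\|(I-Q_T)x_n\|\le T^{-1/2}$, and $T$ is arbitrary. Hence $x_n\to q/2$.

The initial points in (i) are dense because $Q_Tx\to x$. Since $A$ is unbounded, there are unit vectors $\varphi_j$ of $V$ with disjoint spectral supports and $Q_j\varphi_j=0$. The point $x^*=\sum_{j\ge1}\varphi_j/(2j)\in C$ satisfies the hypothesis of (ii). So does $(1-t)x+tx^*$, for every $x$ as in (i) and every $t\in(0,1)$. □

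**Example 3.5.** Let $H=L^2(0,\pi)$, and let $A=-d^2/d\xi^2$ with Dirichlet boundary conditions. Put
$$C=\{x\in H_0^1(0,\pi):\|x'\|\le1\},\qquad g=q=\tfrac12\sin\xi,\qquad x_0=\sum_{k\ge1}3^{-k}\sin k\xi.$$
Then $g,x_0\in C$ and $\|(I-Q_T)x_0\|_V\ge3^{-\sqrt T-1}$. By (3.10), every iterate lies in the domain of every power of $A$. So, with $\alpha_n=1/(n+2)$, the method is literally (1.2):
$$x_{n+1}=P_C\Big(x_n+\frac{x_n''+g}{n+2}\Big).$$
The minimizer is $\frac12\sin\xi$, but the iterates converge to $\frac14\sin\xi$.

## 4. Applications

We now test (L) in several cases. First, the boundedness assumption in [5] can be deleted whenever (1.2) makes sense on all of $C$.

**Theorem 4.1.** *Let $C$ be a nonempty closed convex subset of $H$, and let $A:\operatorname{span}C\to H$ be any linear operator that is strongly positive with coefficient $\bar\gamma$. For all admissible data, the sequence (1.2) converges strongly to the unique $q\in\Omega$ satisfying*
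$$\langle(\gamma f-A)q,p-q\rangle\le0\qquad\forall p\in\Omega.$$

*Proof.* Let $H_0$ be the closure of $\operatorname{span}C$, and put $A_0=P_{H_0}A$. We recall why $A_0$ is closable. Suppose that $w_k\to0$ and $A_0w_k\to w$. For $z\in\operatorname{span}C$ and $t\in\mathbb R$,
$$0\le\lim_{k\to\infty}\langle A_0(z+tw_k),z+tw_k\rangle=\langle A_0z,z\rangle+t\langle w,z\rangle.$$
Hence $w\perp H_0$, and so $w=0$.

Let $V$ be the domain of the closure $\bar A_0$, with the graph norm, and put $\mathcal E(y,x)=\langle\bar A_0y,x\rangle$. The assumptions of Section 2 hold, and (1.3) coincides with (1.2). For sequences as in (L), Lemma 2.1(i) shows that $\{\bar A_0u_k\}$ is bounded. Therefore
$$\mathcal E_{\bar\gamma}(u_k-p,v_k-p)\ge\langle(\bar A_0-\bar\gamma I)(u_k-p),v_k-u_k\rangle\to0.$$
Thus (L) holds, and Theorem 3.1 applies. □

In this theorem $A$ need not be continuous on $C$. An example is $C=\{x\in D(A):\|Ax\|\le1\}$ with $A$ unbounded and self-adjoint.

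Next, we determine how much regularity $C$ must have on the scale of powers of $A$.

**Theorem 4.2.** *Let $A$ be strongly positive and self-adjoint, and let $C\subset D(A^{1/2})$.*

(i) *If $C\subset D(A^s)$ for some $s>1/2$, then (1.3) converges to the solution for all admissible data, even in the norm of $V$.*

(ii) *If $C$ is symmetric about one of its points, then (1.3) converges strongly to the solution for all admissible data if and only if $x\mapsto\mathcal E(x,x)$ is continuous on $C$.*

*In particular, for every unbounded $A$, assertion (i) is false at $s=1/2$.*

*Proof.* Condition (L) follows from the property
$$u_k,v_k\in C\text{ bounded and }\|u_k-v_k\|\to0\quad\Longrightarrow\quad\|u_k-v_k\|_V\to0. \tag{4.1}$$
Indeed, under (4.1) we have $\mathcal E_{\bar\gamma}(u_k-p,v_k-p)=\mathcal E_{\bar\gamma}(u_k-p,u_k-p)+o(1)$.

In case (i), apply Lemma 2.1(i) with $D(A^s)$ in place of $V$. The interpolation inequality
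$$\|A^{1/2}h\|\le\|A^sh\|^{1/(2s)}\|h\|^{1-1/(2s)}$$
then gives (4.1). Theorem 3.1 and (4.1) yield $x_n\to q$ in $V$.

In case (ii), let $o$ be the center of $C$, and let $d_k\to0$ in $C-o$. If (L) holds, apply it to $o+d_k$ and $o-d_k$. This gives $\|d_k\|_V\to0$. If instead $x\mapsto\mathcal E(x,x)$ is continuous on $C$, the same conclusion follows from (2.3). Since $(u-v)/2\in C-o$ for all $u,v\in C$, either assumption implies (4.1). Conversely, (4.1) implies both assumptions. Now apply Corollary 3.3.

Finally, if $A$ is unbounded, then $\|x\|_V^2$ is discontinuous at $0$ on the unit ball of $V$. □

Without central symmetry, continuity of the energy is not necessary. Our last result shows this by means of the lower semicontinuity of mutual energy, a classical fact in potential theory [15].

**Theorem 4.3.** *Let $D\subset\mathbb R^d$ be a nonempty bounded open set. Take $H=L^2(D)$, $V=H_0^1(D)$ and $\mathcal E(u,v)=\int_D\nabla u\cdot\nabla v$.*

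(i) *Suppose that every $u\in C$ is superharmonic, that is, $\mathcal E(u,\varphi)\ge0$ for all nonnegative $\varphi\in V$. Then (1.3) converges strongly to the solution for all admissible data.*

(ii) *For the elastoplastic torsion constraint $C=\{u\in V:|\nabla u|\le1\text{ a.e.}\}$, it fails to do so for some admissible data.*

*Proof.* (i) By Lemma 2.1(i) and Rellich's theorem, $C$ is boundedly compact. Let $A$ be the Dirichlet Laplacian $-\Delta$. Its resolvent $R_\tau=(I+\tau A)^{-1}$, $\tau>0$, preserves nonnegativity. For $v\in C$ and nonnegative $\varphi\in H$,
$$\langle v-R_\tau v,\varphi\rangle=\tau\mathcal E(v,R_\tau\varphi)\ge0,$$
so $v\ge R_\tau v$. Hence, for $u,v\in C$,
$$\mathcal E(u,v)\ge\mathcal E(u,R_\tau v)=\langle u,AR_\tau v\rangle.$$
The right side is continuous on $H\times H$, and it tends to $\mathcal E(u,v)$ as $\tau\downarrow0$. Thus $\mathcal E$ is a supremum of continuous functions on $C\times C$, and Corollary 3.3 applies.

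(ii) Choose a nonzero $\chi\in C_c^\infty(D)$ with $|\chi|\le1/2$, and put $u_k=k^{-1}\chi\sin k\xi_1$. Then $u_k\in C$ for large $k$ and $u_k\to0$ in $H$, while $\mathcal E(u_k,u_k)\to\frac12\int_D\chi^2>0$. Apply Theorem 4.2(ii). □

**Remark 4.4.** Let $D$ be the unit disc, and let $C$ consist of the superharmonic functions in the unit ball of $V$. The functions
$$u_k(\xi)=(2\pi k)^{-1/2}\min\{k,\log(1/|\xi|)\}$$
belong to $C$, have energy $1$, and tend to $0$ in $H$. So the objective function is discontinuous on $C$. Nevertheless, the method always converges to the solution on this set, although it can converge to half of the solution on the whole ball.
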